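\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[boxruled,lined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=black]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\proj}[1]{| #1 \rangle\langle #1 |}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{The quantum query complexity of learning an arbitrary class\\ of low-degree multilinear polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Montanaro's algorithm learns a multilinear polynomial over $\F_q$ by applying the Bernstein--Vazirani algorithm to its derivatives. We ask whether a quantum computer can do essentially better than compute derivatives when the polynomial is promised to lie in a given class $\C$. We show that, for constant degree $d$ and characteristic greater than $d$, it cannot. If $Q$ adaptive quantum queries identify a member of $\C$ with bounded error, then so do its values and gradients at $O(Q+\log\log|\C|)$ independent random points, which are purely classical data. In any characteristic, the same holds for classes of $d$-linear forms, and $O(Q+\log\log|\C|)$ uniform quantum examples suffice for every class. Over each fixed field the additive term is $O(\log n)$, where $n$ is the number of variables, and is necessary already for $d=2$. The statement about gradients fails for some classes whenever the characteristic is at most $d$.
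\end{abstract}

\section{Introduction}

An unknown multilinear polynomial of constant degree $d$ in $n$ variables over a finite field can be identified with $O(n^{d-1})$ quantum queries, a factor of $n$ fewer than are needed classically. This was shown by Montanaro~\cite{montanaro12}, who differentiates the polynomial until it becomes affine and then reads off $n$ coefficients at once with the Bernstein--Vazirani algorithm~\cite{bernstein97}. The method is optimal when nothing else is known about the polynomial, since a query is only about $n$ symbols long. That argument may say very little if the polynomial is known to be sparse, or to have a small circuit, or to come from some arbitrary list. A quantum algorithm might then exploit the promise in quite different ways. Here we ask whether there is any promise under which derivatives stop being the right thing to compute.

Let $\F_q$ have characteristic $p$, and write $[n]=\{1,\dots,n\}$. Throughout, a {\em class} $\C$ is any set of at least four polynomials of the form
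\[ f(x)=\sum_{X\subseteq[n],\,|X|\le d}\alpha_X\prod_{i\in X}x_i,\qquad \alpha_X\in\F_q. \]
We call $\C$ a class of {\em $d$-linear forms} if the variables can be split into $d$ blocks so that every monomial of every $f\in\C$ contains exactly one variable from each block. To {\em learn} $\C$ is to output $f$ with probability at least $2/3$, for every $f\in\C$. Let $Q(\C)$ be the least number of uses of the oracle $O_f\ket{x}\ket{y}=\ket{x}\ket{y+f(x)}$ with which this can be done. Logarithms are to base 2 unless indicated, and implied constants may depend on $d$.

The classical version of our question has an easy answer. A non-zero multilinear polynomial of degree at most $d$ is non-zero on at least a $(1-1/q)^d\ge 2^{-d}$ fraction of inputs, as one sees by fixing the variables outside a maximal monomial. By a union bound, the values of $f$ at $O(1+\log_q|\C|)$ random points identify it. By counting, at least $\log_q(2|\C|/3)$ classical queries are needed. So only the size of $\C$ matters, and there is little to gain from choosing the queries. By contrast, $Q(\C)$ depends strongly on the structure of $\C$: a class of linear functions needs only one query, however large it is.

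We will compare quantum queries with two kinds of data over which the learner has no control. A {\em quantum example}~\cite{bshouty99} is a copy of the state $q^{-n/2}\sum_x\ket{x}\ket{f(x)}$. A {\em gradient sample} is a classical triple
\[ (x,\ f(x),\ \nabla f(x)), \]
where $x\in\F_q^n$ is uniformly random. As $f$ is multilinear, the $i$'th entry of $\nabla f(x)$ is just the discrete derivative $f(x+e_i)-f(x)$. Let $E(\C)$ and $G(\C)$ be the least numbers of quantum examples and of independent gradient samples, respectively, from which $\C$ can be learned. An example costs one query, so $Q(\C)\le E(\C)$. Gradients can also be cheap, by the idea used in~\cite{montanaro12} and, over the reals, by Jordan~\cite{jordan05}.

\begin{prop}
\label{prop:easy}
Suppose that $p>d$, or that $\C$ is a class of $d$-linear forms. Then, for any $x$, the pair $(f(x),\nabla f(x))$ can be computed exactly with $d+1$ quantum queries. Hence $Q(\C)\le(d+1)G(\C)$.
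\end{prop}

\begin{proof}
Let $\omega=e^{2\pi i/p}$ and let $\Tr:\F_q\to\F_p$ be the trace. The quantum Fourier transform (QFT) over $\F_q$ maps $\ket{y}$ to $q^{-1/2}\sum_c\omega^{\Tr(cy)}\ket{c}$~\cite{beaudrap02,vandam06}. Conjugating $O_f$ by the QFT on its second register gives
\begin{equation}
\label{eq:phase}
\ket{x}\ket{c}\mapsto\omega^{\Tr(cf(x))}\ket{x}\ket{c}.
\end{equation}
If $p>d$, pick distinct $t_0=0,t_1,\dots,t_d\in\F_q$. The coefficient of $t$ in $f(x+ty)$ is $\nabla f(x)\cdot y$, so by interpolation there are constants $c_i$ with $\sum_{i=0}^d c_if(x+t_iy)=\nabla f(x)\cdot y$. The term $i=0$ does not depend on $y$. Thus $d$ uses of (\ref{eq:phase}) prepare $q^{-n/2}\sum_y\omega^{\Tr(\nabla f(x)\cdot y)}\ket{y}$ up to a global phase, and inverse QFTs turn this into $\ket{\nabla f(x)}$. If $f$ is a $d$-linear form, then fixing all blocks but one leaves a linear function, so each of the $d$ blocks of $\nabla f(x)$ takes one query. A further query gives $f(x)$.
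\end{proof}

Our main result reverses both of these inequalities, for every class.

\begin{thm}
\label{thm:main}
For each $d\ge1$ there is a constant $c_d$ such that the following hold for all $q$ and $n$, and every class $\C$ of multilinear polynomials of degree at most $d$ on $\F_q^n$.
\begin{enumerate}
\item[(i)] $E(\C)\le c_d\,(Q(\C)+\log\log|\C|)$. If $q=2$ and $f(0)=0$ for all $f\in\C$, the same bound holds for copies of the state $2^{-n/2}\sum_x(-1)^{f(x)}\ket{x}$.
\item[(ii)] If $p>d$, or if $\C$ is a class of $d$-linear forms, then $G(\C)\le c_d\,(Q(\C)+\log\log|\C|)$.
\end{enumerate}
\end{thm}

Note that $\log\log|\C|\le d\log(n+1)+\log\log q$. So in case (ii), over a fixed field,
\[ Q(\C)+\log n=\Theta\big(G(\C)+\log n\big), \]
and the right-hand side makes no reference to quantum computation. Read as an upper bound, this says that one non-adaptive strategy, computing gradients at random points, is essentially optimal for all classes at once. Read as a lower bound, it says that adaptive quantum algorithms can be ruled out just by showing that random gradients leave $f$ undetermined. The theorem concerns the number of queries needed to identify $f$ completely, and gives no bound on running time in general. However, when $\C$ is a linear space, the learner in case (ii) can be taken to be Gaussian elimination.

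Neither the additive term nor the condition on the characteristic can be dropped, even if the points at which gradients are evaluated may be chosen adaptively.

\begin{prop}
\label{prop:additive}
For every fixed $q$ there are arbitrarily large classes $\C$ of bilinear forms over $\F_q$ with $Q(\C)\le6$ and $E(\C)=\Omega(\log\log|\C|)$. Any classical algorithm learning these classes needs $\Omega(\log\log|\C|)$ evaluations of $(f,\nabla f)$.
\end{prop}

\begin{prop}
\label{prop:char}
If $p\le d$, then for infinitely many $n$ there is a class $\C$ with $Q(\C)=1$ such that any classical algorithm learning $\C$ needs $\Omega(n^{1/p})$ evaluations of $(f,\nabla f)$.
\end{prop}

These two propositions are proved in Appendix~\ref{sec:examples}.

Queries and examples have previously been compared for particular classes. Arunachalam, Bravyi, Dutt and Yoder~\cite{arunachalam23} showed that $\Theta(n^{d-1})$ copies are necessary and sufficient to learn an arbitrary degree $d$ phase state over $\F_2$, matching~\cite{montanaro12}. Montanaro and Shao~\cite{shao22} studied both models for several families of graphs, which is the case $d=q=2$. For graphs with $m\ge2$ edges they obtained bounds of $O(\sqrt{m\log m})$ queries and $O(m\log(n^2/m))$ copies of the graph state. Theorem~\ref{thm:main} converts the former into $O(\sqrt{m\log m}+\log\log n)$ copies. When $\C$ is a group under addition, parallel queries are known to be optimal~\cite{zhandry15,childs16,chen18,copeland21}, but the optimal input state is entangled and depends on $\C$.

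For a bilinear form $x^TMy$, a gradient consists of the products $My$ and $x^TM$. Childs, Hung and Li~\cite{childs21} showed that quantum queries to $My$, $x^TM$ and $x^TMy$ are equivalent. For identifying a matrix from a given family over a finite field, Theorem~\ref{thm:main} says that they are essentially no better than classical products on both sides with random vectors. Arbitrary finite families of real matrices have been studied in the classical two-sided model by Amsel et al.~\cite{amsel25}.

\section{Proof of Theorem \ref{thm:main}}

We will not simulate queries using samples. Instead we break each query into a constant number of pieces, none of which can be much more informative than a sample, and then follow the entropy of $f$ through the algorithm. This argument needs an algorithm with very small error probability, which the following lemma supplies at an additive cost. It is proved in Appendix~\ref{sec:error}.

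\begin{lem}
\label{lem:error}
For every integer $k\ge\max\{Q(\C),2\}$, there is a quantum algorithm which makes at most $9\cdot2^dk$ queries and identifies each $f\in\C$ with error probability at most $2^{-k}$.
\end{lem}

A {\em source} $B$ is a family $(\beta_f)_{f\in\C}$ of density matrices on a finite-dimensional space; classical data is a special case. Given a prior distribution $\mu$ on $\C$ and sources $A=(\alpha_f)$ and $B=(\beta_f)$, entropies refer to the state $\sum_f\mu(f)\proj{f}\otimes\alpha_f\otimes\beta_f$, and similarly for more sources. We write $H$ for the von Neumann entropy, $B^m$ for $m$ copies of $B$, and $I(f:B|A)=H(f|A)-H(f|AB)$. Since $f$ is classical, $0\le H(f|A)\le\log|\C|$. We use three standard rules.
\begin{enumerate}
\item[(R1)] If $B$ is obtained from $B'$ by a channel independent of $f$, then $I(f:B|A)\le I(f:B'|A)$.
\item[(R2)] $I(f:B_1B_2|A)\le I(f:B_1|A)+I(f:B_2|A)$.
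\item[(R3)] If $B$ consists of a random label $r$ independent of $f$, together with a copy of a source $B_r$, then $I(f:B|A)=\E_r\,I(f:B_r|A)$.
\end{enumerate}
Rule (R2) holds because $I(f:B|A)=H(B|A)-H(B|f)$, where the first term is subadditive in $B$ and the second is additive. We write
\[ B\preceq\kappa S\quad\text{if}\quad I(f:B|A)\le\kappa\,I(f:S|A)\ \text{ for every prior $\mu$ and every source $A$.} \]
This is a variant of the ``less noisy'' order of K\"orner and Marton~\cite{korner77}.

Let $W$ be a finite abelian group. For $g:W\to\F_p$, define
\[ U_g\ket{w}=\omega^{g(w)}\ket{w},\qquad \ket{g}=\frac{1}{\sqrt{|W|}}\sum_{w\in W}\omega^{g(w)}\ket{w},\qquad (\Delta_hg)(w)=g(w+h)-g(w). \]
For $u\in W^j$, put $\Delta_u=\Delta_{u_1}\cdots\Delta_{u_j}$. A {\em phase representation} of $\C$ of order $D$ is a family of functions $P_f:W\to\F_p$ such that, for all $f\in\C$:
\begin{enumerate}
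\item[(P1)] $\Delta_uP_f$ is a constant function for every $u\in W^D$;
\item[(P2)] $O_f$ is implemented by a fixed circuit containing one use of $U_{P_f}$;
\item[(P3)] $P_f\circ\pi=-P_f$, for a fixed permutation $\pi$ of $W$.
\end{enumerate}
We write $\ket{P}$ for the source whose states are $\ket{P_f}$, and similarly for derivatives.

The first step is to replace $U_{P_f}$ by states. It combines gate teleportation~\cite{gottesman99} with a randomisation of the directions in which derivatives are taken.

\begin{lem}
\label{lem:teleport}
Let $P$ be a phase representation of order $D$. There is a finite family $\mathcal{B}$ of sources, each satisfying $B\preceq4^D\ket{P}$, such that $U_{P_f}$ can be implemented exactly using operations independent of $f$ and $N$ copies of sources from $\mathcal{B}$. Here $N$ depends only on $D$, and the choice of each source is determined by classical data obtained earlier.
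\end{lem}

\begin{proof}
Suppose we hold a state $\sum_w\ket{w}\ket{\xi_w}$ and a copy of $\ket{g}$. Subtract $w$ from the register holding $\ket{g}$ and measure that register. The outcome $h$ is uniformly distributed, and the remaining state is
\begin{equation}
\label{eq:teleport}
\sum_w\omega^{g(w+h)}\ket{w}\ket{\xi_w}.
\end{equation}
So $U_g$ can be implemented with one copy of $\ket{g}$, followed by $U_{-\Delta_hg}$ for a known $h$.

Let $0\le j<D$ and $u,r\in W^j$. For $b\in\{0,1\}^j$, define $v^b\in W^j$ by $v^b_i=r_i$ if $b_i=0$ and $v^b_i=u_i-r_i$ if $b_i=1$. Applying the identity $(\Delta_{u_i}g)(w)=(\Delta_{r_i}g)(w)+(\Delta_{u_i-r_i}g)(w+r_i)$ for each $i$ gives
\begin{equation}
\label{eq:split}
(\Delta_uP_f)(w)=\sum_{b\in\{0,1\}^j}(\Delta_{v^b}P_f)\Big(w+\sum_ib_ir_i\Big).
\end{equation}
For each $u$ and each sign, let $B_u^\pm$ be the source consisting of a uniformly random $r\in W^j$ and the $2^j$ states $\ket{{\pm}\Delta_{v^b}P_f}$. These sources form $\mathcal{B}$.

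We claim that, for $u\in W^j$, the operation $U_{\pm\Delta_uP_f}$ can be implemented with $N_j$ sources, where $N_D=0$ and $N_j=1+2^jN_{j+1}$. For $j=D$ it is a global phase, by (P1). For $j<D$, take one copy of $B_u^\pm$. By (\ref{eq:split}), the operation is a product of the $2^j$ operations $U_{\pm\Delta_{v^b}P_f}$, each conjugated by a known shift. By (\ref{eq:teleport}), each of these can be implemented with the corresponding state and one operation involving a derivative of order $j+1$ in known directions. This proves the claim, and we take $N=N_0$.

It remains to bound the information in $B_u^\pm$. Fix $\mu$ and $A$, and let $a_j^\pm$ be the average of $I(f:\ket{{\pm}\Delta_vP}\,|A)$ over $v\in W^j$. By (P3), $a_0^-=a_0^+$. Applying (\ref{eq:teleport}) to the state $\ket{{-g}}$ converts the pair $\ket{{-g}}\ket{g}$ into a uniformly random $h$ and the state $\ket{\Delta_hg}$. So (R1)--(R3) give $a_{j+1}^\pm\le a_j^++a_j^-$, and hence $a_j^\pm\le2^ja_0^+$. Whatever $u$ is, each $v^b$ is uniformly distributed. Therefore (R2) and (R3) give $I(f:B_u^\pm|A)\le2^ja_j^\pm\le4^ja_0^+$.
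\end{proof}

The relation $B\preceq\kappa S$ does not mean that $\kappa$ copies of $S$ are as good as one of $B$, because later copies may be much less informative than the first. For example, $B$ might reveal $f$, while $S$ reveals $f$ with probability $1/\kappa$ and otherwise gives nothing. The next lemma is what makes this loss additive. Its proof gives the algorithm $m$ free copies of $S$, and averages over $m$ with slowly increasing weights.

\begin{lem}
\label{lem:potential}
Let $\kappa\ge1$, and suppose that $B\preceq\kappa S$ for all $B\in\mathcal{B}$. Consider a procedure which starts in a fixed state and alternates operations independent of $f$ with $t$ requests for a copy of a source in $\mathcal{B}$, each named by a classical register. Let $A_t$ be its final state. Then, for any prior, any integer $K\ge0$ and any $0<\eta<1/\kappa$,
\[ H(f|S^K)\le(1-\kappa\eta)^{-t}\left(\frac{H(f|A_t)}{\eta}+t\kappa(1-\eta)^K\log|\C|\right). \]
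\end{lem}

\begin{proof}
For $0\le m\le K$ let $\theta_m=\eta(1-\eta)^{K-m}$, so that $\sum_m\theta_m\le1$ and $\theta_m-\theta_{m-1}=\eta\theta_m$. When the procedure's memory is $A$, put
\[ h_m=H(f|AS^m),\qquad \Psi=\sum_{m=0}^K\theta_mh_m. \]
At the start $\Psi\ge\eta H(f|S^K)$, and at the end $\Psi\le H(f|A_t)$. By data processing, an operation independent of $f$ cannot decrease $\Psi$.

Now consider a request, and condition on the classical register naming a particular $B\in\mathcal{B}$. This changes the prior and the memory states, but given $f$, the memory, the new copy of $B$ and the copies of $S$ are still in a product state. So we may apply $B\preceq\kappa S$ with the conditional prior, and with $AS^m$ as the side information. Averaging over the register shows that the request decreases $h_m$ by at most $\kappa(h_m-h_{m+1})$. Summing by parts,
\[ \sum_{m=0}^K\theta_m(h_m-h_{m+1})=\theta_0h_0+\eta\sum_{m=1}^K\theta_mh_m-\theta_Kh_{K+1}\le\theta_0\log|\C|+\eta\Psi. \]
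Thus the request replaces $\Psi$ by at least $(1-\kappa\eta)\Psi-\kappa\theta_0\log|\C|$. After $t$ requests,
\[ H(f|A_t)\ge(1-\kappa\eta)^t\,\eta H(f|S^K)-t\kappa\theta_0\log|\C|, \]
which rearranges to the stated bound.
\end{proof}

Together, these three lemmas reduce the theorem to an inequality about a single sample.

\begin{lem}
\label{lem:combine}
Let $P$ be a phase representation of $\C$ of order $D$, and let $S$ be a source with $\ket{P}\preceq\kappa S$, where $\kappa\ge1$. Then $\C$ can be learned from $O(Q(\C)+\log\log|\C|)$ copies of $S$, where the constant depends only on $d$, $D$ and $\kappa$.
\end{lem}

\begin{proof}
With $N$ as in Lemma~\ref{lem:teleport} (we may assume $N\ge1$), set
\[ L=\log\log|\C|\ge1,\qquad a=9\cdot2^dN,\qquad \kappa'=4^D\kappa,\qquad \eta=\frac{1}{8a\kappa'}, \]
and let $k=Q(\C)+4\lceil L+\log(6/\eta)\rceil$ and $K=\lceil k/\eta\rceil$. Take the algorithm of Lemma~\ref{lem:error} and implement its queries using (P2) and Lemma~\ref{lem:teleport}. The result is a procedure which makes $t\le ak$ requests for sources $B\preceq\kappa'S$, and errs with probability at most $2^{-k}$.

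Fix any prior. The binary entropy of $\epsilon$ is at most $2\sqrt{\epsilon}$, so data processing and Fano's inequality give
\[ H(f|A_t)\le2^{1-k/2}+2^{L-k}\le2\cdot2^{L-k/2}. \]
Since $(1-x)^{-1}\le4^x$ for $0\le x\le1/2$, we have $(1-\kappa'\eta)^{-t}\le2^{k/4}$. Also $t\kappa'(1-\eta)^K\le k2^{-k}/(8\eta)\le2^{-k/2}/\eta$. Lemma~\ref{lem:potential} therefore yields
\[ H(f|S^K)\le\frac{3}{\eta}\,2^{L-k/4}\le\frac12. \]
The optimal probability of guessing a classical variable $f$ from a quantum system $B$ equals $2^{-H_{\min}(f|B)}$~\cite{koenig09}, and $H_{\min}(f|B)\le H(f|B)$~\cite{tomamichel09}. So for every prior, some measurement on $S^K$ finds $f$ with average probability at least $2^{-1/2}>2/3$. The success probability is bilinear in the prior and the measurement, which range over compact convex sets. By the minimax theorem, a single measurement achieves this probability for all $f\in\C$. If $S$ is classical, that measurement amounts to a randomised decision rule.
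\end{proof}

We can now prove part (i) of the theorem. Take $W=\F_q^n\times\F_q$ and $P_f(x,c)=\Tr(cf(x))$. Each derivative lowers the degree of the polynomial $cf(x)$, so (P1) holds with $D=d+1$. Property (P2) is (\ref{eq:phase}), and for (P3) we negate $c$. The state $\ket{P_f}$ is a quantum example with the QFT applied to its last register, so Lemma~\ref{lem:combine} applies with $\kappa=1$. If $q=2$ and $f(0)=0$, then $cf(x)=f(cx)$, and we may instead take $W=\F_2^n$ and $P_f=f$.

For part (ii) we must bound the information in a quantum state by that in classical data. Let $T_f:V_1\times\dots\times V_d\to\F_q$ be linear in each argument, where the $V_j$ are finite-dimensional vector spaces over $\F_q$. A {\em fibre} of $T_f$ in direction $j$ is the linear function on $V_j$ obtained by fixing the other $d-1$ arguments. Let $F_j$ be the classical source consisting of uniformly random values for those arguments, together with the coefficients of the resulting fibre.

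\begin{lem}
\label{lem:fibres}
For every prior and every source $A$,
\[ I\big(f:\ket{\Tr T}\,\big|A\big)\le\sum_{j=1}^dI(f:F_j|A). \]
\end{lem}

This follows from strong subadditivity applied to a purifying system; the details are in Appendix~\ref{sec:fibres}.

Suppose first that $\C$ is a class of $d$-linear forms, and take $T_f=f$. Then $\Tr T_f$ is a phase representation of order $d$: we obtain (\ref{eq:phase}) by evaluating it with the first block multiplied by $c$, and (P3) by negating that block. A gradient sample $S$ contains a copy of any given $F_j$. Hence $\ket{\Tr T}\preceq dS$, and Lemma~\ref{lem:combine} applies.

Now suppose that $p>d$. Let $\tilde f(x_0,x)=\sum_X\alpha_Xx_0^{d-|X|}\prod_{i\in X}x_i$ be the homogenisation of $f$. As $d!\neq0$ in $\F_q$, there is a symmetric $d$-linear map $T_f$ on $\F_q^{n+1}$ with $T_f(v,\dots,v)=\tilde f(v)$. Again $\Tr T_f$ is a phase representation of order $d$, because
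\[ cf(x)=T_f\big(c(1,x),(1,x),\dots,(1,x)\big). \]
Write $\Gamma(x)=(f(x),\nabla f(x))$. We claim that each fibre of $T_f$ is determined by the values of $\Gamma$ at no more than $4^{d-1}$ points, which depend only on the fixed arguments. By Euler's identity,
\[ \nabla\tilde f(1,x)=\big(d\,f(x)-x\cdot\nabla f(x),\ \nabla f(x)\big). \]
So, by homogeneity, one value of $\Gamma$ determines $\nabla\tilde f(v)=d\,T_f(v,\dots,v,\cdot\,)$ whenever $v_0\ne0$. This settles the case $d=1$. For $d\ge2$, and vectors $y_1,\dots,y_{d-1}$ whose zeroth coordinates equal 1, use the polarisation identity
\[ d!\;T_f(y_1,\dots,y_{d-1},\cdot\,)=\sum_{\emptyset\ne X\subseteq[d-1]}(-1)^{d-1-|X|}\,\nabla\tilde f\Big(\sum_{i\in X}y_i\Big). \]
Each argument on the right has zeroth coordinate $|X|\ne0$, so $2^{d-1}$ values of $\Gamma$ suffice. A general vector can be written as $(v_0,x)=(1,x)+(v_0-1)(1,0)$, so a general fibre is a linear combination of $2^{d-1}$ fibres of this special type. The claim follows.

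Finally we use the usual random self-reduction of polynomials. The entries of $\Gamma$ have degree at most $d$, so $\Delta_h\Gamma=0$ for all $h\in(\F_q^n)^{d+1}$. Thus, for any fixed $x$, $\Gamma(x)$ is a signed sum of the values $\Gamma(x+\sum_{i\in X}h_i)$ over non-empty $X\subseteq[d+1]$. For random $h$, each of these points is uniformly distributed. Applying (R1) and (R2) for each $h$, and then averaging using (R3), gives $\Gamma(x)\preceq2^{d+1}S$, where $S$ is a gradient sample. The claim and the same three rules give $F_j\preceq4^{d-1}2^{d+1}S$. By Lemma~\ref{lem:fibres}, $\ket{\Tr T}\preceq d\,8^dS$, and Lemma~\ref{lem:combine} completes the proof of Theorem~\ref{thm:main}.

\medskip

When $\C$ is a linear space, given by a basis and satisfying either hypothesis of part (ii), the learner can be made explicit.

\medskip

\begin{algorithm}[H]
\Repeat{the recorded equations have a unique solution in $\C$}{
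Pick $x\in\F_q^n$ uniformly at random\;
Compute $f(x)$ and $\nabla f(x)$ by Proposition~\ref{prop:easy}, and record them as $n+1$ linear equations for $f$\;
}
Output the solution\;
\caption{Learning a linear class}
\label{alg:linear}
\end{algorithm}

\medskip

Algorithm~\ref{alg:linear} never errs. Whether it has stopped depends on the points chosen but not on $f$, so let $\rho$ be the probability that it stops within $G(\C)$ rounds. If it has not stopped, then no rule can guess a uniformly random $f\in\C$ from the samples with probability greater than $1/2$. Hence $\rho+(1-\rho)/2\ge2/3$, that is, $\rho\ge1/3$. The expected number of rounds is therefore at most $3G(\C)$. So the algorithm makes $O(Q(\C)+\log\log|\C|)$ queries on average, and each round uses polynomially many field operations and QFTs.

\appendix

\section{Reducing the error probability}
\label{sec:error}

We use one round of amplitude amplification~\cite{brassard02}, in the following form. Suppose a unitary procedure prepares a state whose ``flagged'' component has squared norm $s$. Then two uses of the procedure and one of its inverse prepare a state in which that component is multiplied by $3-4s$. The inverse of $O_f$ costs one query, as it is obtained by negating the second register before and after $O_f$.

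\begin{proof}[Proof of Lemma~\ref{lem:error}]
Take a unitary algorithm which learns $\C$ with $Q(\C)$ queries and always outputs a member of $\C$. Let $s_g\ge2/3$ be its success probability when the input is $g$; these numbers are known in advance. Run the algorithm, and then perform the following steps coherently, where $g$ is its output. Query $f$ at $\tau=2^d(k+2)$ uniformly random points, and toss a coin which shows heads with probability $1/(4s_g)$. Raise the flag if the coin shows heads and $f$ agrees with $g$ at all $\tau$ points.

The probability that the flag is raised and $g=f$ is exactly $1/4$. The probability $\beta$ that it is raised and $g\ne f$ is at most $(1-2^{-d})^\tau\le2^{-k-2}$. After one round of amplitude amplification, the output is $f$ with probability at least
\[ \tfrac14\big(3-4(\tfrac14+\beta)\big)^2=(1-2\beta)^2\ge1-2^{-k}. \]
The number of queries is $3(Q(\C)+\tau)\le9\cdot2^dk$.
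\end{proof}

\section{Proof of Lemma \ref{lem:fibres}}
\label{sec:fibres}

The idea is to exchange the roles of the polynomial and its argument. Purify each state $\alpha_f$ of $A$ to $\ket{\psi_f}_{AA'}$, and let
\[ \ket{\Omega}=\sum_f\sqrt{\mu(f)}\,\ket{f}_R\ket{\psi_f}_{AA'}. \]
Let $\sigma$ be the reduced state of $\ket{\Omega}$ on $M=RA'$. Since $\ket{\Omega}$ is pure, $H(A)=H(\sigma)$.

Consider any family of functions $g_f:W\to\F_p$, and let $B$ be the source $\ket{g}$. Define unitaries $Z_w=\sum_f\omega^{g_f(w)}\proj{f}$ on $R$. The pure state
\[ \sum_f\sqrt{\mu(f)}\,\ket{f}_R\ket{\psi_f}_{AA'}\ket{g_f}_B=\frac{1}{\sqrt{|W|}}\sum_w\big(Z_w\ket{\Omega}\big)\ket{w}_B \]
has marginal $\sum_f\mu(f)\alpha_f\otimes\proj{g_f}$ on $AB$, and marginal $\E_wZ_w\sigma Z_w^\dagger$ on $M$. These two marginals have equal entropy. Moreover $H(B|f)=0$, as each $\ket{g_f}$ is pure. Hence
\begin{equation}
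\label{eq:dual}
I(f:B|A)=H(AB)-H(A)=H\big(\E_wZ_w\sigma Z_w^\dagger\big)-H(\sigma)=I(w:M),
\end{equation}
where the last quantity is computed in the state $\E_w\proj{w}\otimes Z_w\sigma Z_w^\dagger$.

Now take $g_f=\Tr T_f$ and $w=(w_1,\dots,w_d)$, and write $w_{-j}$ for all the arguments except $w_j$. The $w_j$ are independent. So, as in the proof of Han's inequality, the chain rule and strong subadditivity give
\[ I(w:M)=\sum_jI(w_j:M\,|\,w_{<j})\le\sum_jI(w_j:Mw_{>j}\,|\,w_{<j})=\sum_jI(w_j:M\,|\,w_{-j}). \]
Fix $j$ and a value of $w_{-j}$, and apply (\ref{eq:dual}) again, this time to the functions $w_j\mapsto\Tr T_f(w)$ on $V_j$. It shows that the information between $w_j$ and $M$, given this value of $w_{-j}$, equals $I(f:B'|A)$, where $B'$ has states
\[ \frac{1}{\sqrt{|V_j|}}\sum_{w_j}\omega^{\Tr T_f(w)}\ket{w_j}. \]
As $T_f$ is linear in $w_j$, inverse QFTs map this state to the basis state listing the coefficients of the fibre. Averaging over $w_{-j}$ and using (R3), we get $I(w_j:M\,|\,w_{-j})=I(f:F_j|A)$, which proves the lemma. \qed

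\section{Proofs of Propositions \ref{prop:additive} and \ref{prop:char}}
\label{sec:examples}

\begin{proof}[Proof of Proposition~\ref{prop:additive}]
For $m\ge3$ put $N=(q+1)^{2m}$. Let $\C$ consist of the forms
\[ f(x,y)=\sum_{i=1}^Nx_i^TM_iy_i,\qquad x_i,y_i\in\F_q^m, \]
in which every $M_i$ has rank at most 1. For fixed $q$ we have $\log\log|\C|=O(m)$. We show that 6 queries suffice, whereas $k\le m-2$ gradients or examples do not.

{\em Queries.} Consider a single block, with matrix $M$ and phase gate $\ket{x}\ket{y}\mapsto\omega^{\Tr(x^TMy)}\ket{x}\ket{y}$. Two uses of this gate, together with QFTs, produce a uniform superposition over $x$ and $y$ of the states $\ket{x}\ket{x^TM}\ket{y}\ket{My}$. If $M$ has rank 1, then both products are non-zero with probability $(1-1/q)^2\ge1/4$, and in that case $M=(My)(x^TM)/(x^TMy)$. Flag this event, using a biased coin to lower its probability to exactly $1/4$. One round of amplitude amplification then raises the flag with certainty. If $M=0$, the flag is never raised. So six uses of the gate or its inverse determine $M$. One query applies the gates of all $N$ blocks simultaneously, so $Q(\C)\le6$.

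{\em Gradients.} Let $M_i=a_ib_i^T$ for independent, uniformly random non-zero vectors $a_i,b_i$. We may assume that the algorithm is deterministic. Call block $i$ {\em silent} if every point chosen so far has $a_i\cdot x_i=b_i\cdot y_i=0$. Silent blocks contribute zero to $f$ and $\nabla f$, so it only helps the algorithm if we reveal $(a_i,b_i)$ as soon as block $i$ stops being silent. Given the history, the vectors of the silent blocks are independent, each uniform over the non-zero elements of a subspace of some dimension $e\ge m-k\ge2$. As $(q^{e-1}-1)/(q^e-1)\ge1/(q+1)$, each silent block stays silent at the next point with probability at least $(q+1)^{-2}$, independently of the others. The final number of silent blocks therefore dominates a binomial variable with mean $N(q+1)^{-2k}\ge81$. The matrix of a silent block is uniform over at least 9 possibilities, so the algorithm succeeds with probability at most $1/9+e^{-81}$.

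{\em Examples.} Take $f=\sum_it_ix_{i,1}y_{i,1}$, with $t\in\F_q^N$ uniformly random. After a QFT on each value register, $k$ examples are equivalent, by an isometry independent of $t$, to
\[ \ket{\phi_t}=\sum_{z\in\F_q^N}\sqrt{\nu(z)}\,\omega^{\Tr(t\cdot z)}\ket{z}. \]
Here $\nu$ is the distribution of the vector with entries $z_i=\sum_{l=1}^kc^{(l)}x^{(l)}_{i,1}y^{(l)}_{i,1}$, all the variables being uniform. By Cauchy--Schwarz, $\proj{\phi_t}\le(\sum_z\sqrt{\nu(z)})\diag(\sqrt{\nu})$. So any measurement finds $t$ with probability at most $q^{-N}(\sum_z\sqrt{\nu(z)})^2$.

Given the $c^{(l)}$, of which $k'$ are non-zero, the $z_i$ are independent and vanish with probability $1/q+(1-1/q)q^{-k'}\ge1/q+q^{-k}/2$. Let $Y$ be the set of vectors with at least $(1/q+q^{-k}/4)N$ zero entries. By Hoeffding's inequality, both $1-\nu(Y)$ and $|Y|/q^N$ are at most $\exp(-Nq^{-2k}/8)\le e^{-10}$. Applying Cauchy--Schwarz on $Y$ and on its complement gives $q^{-N/2}\sum_z\sqrt{\nu(z)}\le2e^{-5}$, so the success probability is at most $4e^{-10}$.
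\end{proof}

The second construction rests on the fact that $s\mapsto s^p$ is a bijection of $\F_q$ whose derivative is zero. We have to reproduce this behaviour with multilinear polynomials.

\begin{proof}[Proof of Proposition~\ref{prop:char}]
For $m\ge2p$, work in the algebra $\F_q[t_1,\dots,t_m]/(t_1^2,\dots,t_m^2)$. For $X\subseteq[m]$, write $\lambda_X=\sum_{i\in X}t_i$ and $t^X=\prod_{i\in X}t_i$. We have $\lambda_X^p=0$, and hence $(1+s\lambda_X)^{p-1}=(1+s\lambda_X)^{-1}$ for all $s\in\F_q$.

Introduce a variable $x_{Y,X,l}$ for each $p$-subset $Y\subseteq[m]$, each non-empty $X\subseteq Y$ and each $l\in[p-1]$. There are $n=\Theta(m^p)$ variables. Let
\[ \Phi(x)=\prod_{Y,X,l}(1+x_{Y,X,l}\,\lambda_X), \]
and for $|Y|=p$ let $f_Y(x)$ be the coefficient of $t^Y$ in $\Phi(x)$. This is a multilinear polynomial of degree $p\le d$. Our class consists of the polynomials $f_a=\sum_Ya_Yf_Y$, with $a\in\F_q^{\binom mp}$.

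The quantum algorithm uses the identity
\begin{equation}
\label{eq:product}
\prod_{X\subseteq Y}(1+s\lambda_X)^{(-1)^{p-|X|}}=1+\gamma s^pt^Y,\qquad\gamma=(-1)^{p-1}(p-1)!.
\end{equation}
Both sides are polynomials in $s$ and the $t_i$ with integer coefficients, so it is enough to check (\ref{eq:product}) over $\mathbb{Q}$. There, the logarithm of the left-hand side is
\[ \sum_{j\ge1}\frac{(-1)^{j-1}s^j}{j}\sum_{X\subseteq Y}(-1)^{p-|X|}\lambda_X^j. \]
By inclusion--exclusion, the inner sum retains only monomials involving every $t_i$ with $i\in Y$. It therefore equals $p!\,t^Y$ if $j=p$, and zero otherwise. Exponentiating gives (\ref{eq:product}).

Now $\gamma\ne0$ in $\F_q$, so for any $z\in\F_q^{\binom mp}$ we can choose $s_Y$ with $\gamma s_Y^p=z_Y$. Define a point $x(z)$ by setting $x_{Y,X,l}=s_Y$ if $l=1$ or $p-|X|$ is odd, and $x_{Y,X,l}=0$ otherwise. By (\ref{eq:product}), $\Phi(x(z))=\prod_Y(1+z_Yt^Y)$, and so $f_a(x(z))=a\cdot z$. Hence the $f_a$ are distinct, and the Bernstein--Vazirani algorithm finds $a$ with one query.

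On the other hand,
\[ \frac{\partial\Phi}{\partial x_{Y,X,l}}(x)=\lambda_X(1+x_{Y,X,l}\lambda_X)^{-1}\Phi(x)=\sum_{j=1}^{p-1}(-x_{Y,X,l})^{j-1}\lambda_X^j\,\Phi(x). \]
So, at any point $x$, the element $\Phi(x)$ and all its partial derivatives lie in the span of the elements $t^Z\Phi(x)$ with $|Z|<p$. This span has dimension at most $b=\sum_{j<p}\binom mj$. It follows that $(f_a(x),\nabla f_a(x))$ takes at most $q^b$ values as $a$ varies. A deterministic algorithm making $k$ evaluations thus has at most $q^{kb}$ possible outputs. To succeed with probability $2/3$ for uniformly random $a$, any classical algorithm therefore needs $kb\ge\binom mp$, which gives $k=\Omega(m)=\Omega(n^{1/p})$.
\end{proof}

\end{document}
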